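# Logarithmically Many Index Tables are Necessary and Sufficient for Average-Reward Restless Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** An index policy for a restless bandit looks up a score for each arm's state in a table and pulls the arms with the highest scores. Particular indices, including Whittle's, can fail to be asymptotically optimal. We show that no choice of index repairs this. On an open set of indexable instances with positive transition probabilities, every index policy has a non-vanishing optimality gap, even if its scores are randomized and tuned to the instance and to the number of arms $N$. If the identical arms are divided into $k$ classes with different tables, the gap is still at least $q^k-O(1/\sqrt N)$ for a constant $q>0$. Conversely, under a unichain and aperiodicity assumption, $k$ tables achieve a gap that is exponentially small in $k$, up to $O(1/\sqrt N)$. The $O(1/\sqrt N)$ guarantee of the ID policy of Hong, Xie, Chen, and Wang, which uses $N$ tables, therefore takes $\Theta(\log N)$ tables in the worst case.

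**Keywords:** restless bandits; index policies; long-run average reward; lower bounds.

## 1. Introduction

In a restless bandit (RB) problem [20], $N$ Markov decision processes (MDPs), called arms, share a budget: exactly $\alpha N$ of them are pulled at each time step. The aim is to maximize the long-run average reward per arm. General RB problems are PSPACE-hard [16]. Much of the theory therefore takes identical arms and seeks *asymptotically optimal* policies, whose optimality gap vanishes as $N\to\infty$.

The standard solution is an *index policy*. Each arm reads a score from a table according to its own state, and the highest scores are pulled. The Whittle index policy [20] and the LP-Priority policies [18] have this form. They are asymptotically optimal when their mean-field dynamics has the global attractor property (GAP), and they can fail otherwise [19, 3].

Hong, Xie, Chen, and Wang [9] showed that GAP can be dispensed with. If the optimal single-armed policy induces an aperiodic unichain, their *ID policy* has an $O(1/\sqrt N)$ gap. Each arm samples an ideal action, and conflicts over the budget are settled in favor of smaller IDs. This policy still ranks the arms by locally computed scores. However, the scores are random, and the $N$ identical arms use $N$ different tables.

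The known counterexamples do not tell us whether the IDs matter. They exclude deterministic priority orders, of which there are finitely many, and particular randomized rules. A randomized table has infinitely many degrees of freedom, and may depend on $N$. This leads to the following question: *Does every RB with an aperiodic unichain admit an asymptotically optimal index policy, and if not, how many different tables are needed?*

### 1.1. Our contributions

**Answer to the question.** We prove that no bounded number of tables suffices. On an open set of indexable, non-degenerate instances with positive transition probabilities, every policy with $k$ randomized tables has a gap of at least $q^k-O(1/\sqrt N)$ (Theorem 1). With a matching form of upper bound (Theorem 2), this determines the worst-case requirement. Asymptotic optimality is attainable exactly when $k\to\infty$, and an $O(1/\sqrt N)$ gap takes $k=\Theta(\log N)$.

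**Policy design.** The upper bound groups the IDs into tiers of geometrically decreasing size. For nonnegative rewards and large $N$, the resulting $k$ tables earn nearly a fraction $1-\max(\alpha,1-\alpha)^k$ of the optimal reward, or more. If every deterministic single-armed policy induces an aperiodic unichain, $O(\log N)$ *deterministic* tables give an $O(1/\sqrt N)$ gap.

**Proof techniques.** We construct arms whose total demand for pulls oscillates. The oscillation can be damped only by overriding different states when demand is rising and when it is falling. A table applied to a large class cannot tell these situations apart, and a small class has too few arms to matter. Each amplitude of oscillation therefore needs a class of comparable size. With $k$ classes, some amplitude of order at least $e^{-O(k)}$ has no such class. A comparison of rare-event probabilities then shows that the steady state cannot stay below this amplitude.

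### 1.2. Paper organization

Section 2 discusses related work, and Section 3 defines the model and index policies. Section 4 states the results. Section 5 constructs the hard instances. Sections 6 and 7 prove the lower and upper bounds, and Section 8 concludes.

## 2. Related work

**Related work on failures of index policies.** Optimality guarantees for index policies under global attractor assumptions appear in [19, 18, 3, 4, 1]. Counterexamples for the Whittle index or for LP-Priority policies appear in [19, 3, 6, 8]. The experiments in [9] find many random instances on which all LP-Priority policies are locally unstable. The failure of a single deterministic table is thus essentially known. Ortner et al. [15] show that each index rule is suboptimal on some small problem, which concerns exact optimality.

The closest negative evidence is in [8]. There, sampling ideal actions and breaking ties uniformly at random fails on an example, and the authors note that no generally valid tie-breaking rule was known. The ID rule of [9] is such a rule. Theorem 1 shows that none can be obtained by ranking arms on their states, their ideal actions, and fresh private randomness. To our knowledge, no earlier lower bound covers all randomized tables or allows several tables.

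**Related work on policies without GAP.** The known general policies use simulated states [8], IDs [9], or the empirical distribution of the arms [9, 21, 7, 5]. Faster rates are available under non-degeneracy and local stability [10, 11]. For a class of locally unstable instances, [10] proves that every policy is $\Omega(1/\sqrt N)$ below the LP bound. Our lower bound concerns a class of policies, does not vanish with $N$, and is measured against the true optimum.

**Sources of the techniques.** The policy in Theorem 2 is a coarsening of the ID policy [9], and its analysis uses the virtual arms of [8]. The lower bound uses two classical ideas from nonlinear control [12]: a memoryless nonlinearity does not shift the phase of a sinusoid, and instability can be certified by a Chetaev function. The comparison of crossing probabilities is in the spirit of [2]. Proving indexability through positive marginal work follows [14].

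## 3. Problem setup

### 3.1. Restless bandit problem

We use the model of [9]. Each arm has a finite state space $\mathbb S$, actions $\{0,1\}$, transition kernel $P(s,a,s')$, and reward $r(s,a)$. Arm $i\in[N]$ has state $S_t(i)$ and action $A_t(i)$ at time $t$. Given these, the arms move independently. A policy must satisfy $\sum_iA_t(i)=\alpha N$ for all $t$, where $\alpha\in(0,1)$ and $\alpha N$ is an integer.

The reward of a policy $\pi$ from the initial state vector $\boldsymbol S_0$ is
$$R(\pi,\boldsymbol S_0)=\liminf_{T\to\infty}\frac1{NT}\sum_{t<T}\sum_{i\in[N]}\mathbb E\,r(S_t(i),A_t(i)).$$
Its supremum over all policies is $R^*(N,\boldsymbol S_0)$, and the difference between the two is the optimality gap. We write $\beta=\min(\alpha,1-\alpha)$ and $r_{\min}=\min_{s,a} r(s,a)$.

### 3.2. LP relaxation and optimal single-armed policy

Let $R^{\rm rel}$ be the maximum of $\sum_{s,a}r(s,a)y(s,a)$ over probability vectors $y$ satisfying
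$$\sum_sy(s,1)=\alpha,\qquad \sum_{s',a}y(s',a)P(s',a,s)=\sum_ay(s,a)\quad\forall s.\tag{LP}$$
The long-run state-action frequencies of any stationary policy are feasible for (LP), and $R^*(N,\boldsymbol S_0)\le R^{\rm rel}$ [9].

An optimal solution $y^*$ defines a single-armed policy $\bar\pi^*(a|s)\propto y^*(s,a)$, taken uniform at states of zero mass.

**Assumption 1** ([9]). For some optimal $y^*$, the policy $\bar\pi^*$ induces an aperiodic unichain.

The solution $y^*$ is *non-degenerate* if it uses both actions in some state. An instance is *indexable* if, when each pull of a single arm costs $\lambda$, the set of states in which idling is optimal increases from $\emptyset$ to $\mathbb S$ with $\lambda$.

### 3.3. Index policies

**Definition 1.** A *$k$-table index policy* consists of a partition of $[N]$ into at most $k$ classes $D_\ell$, together with a distribution $F_{\ell,s}$ on $\mathbb R$ for each class $\ell$ and state $s$. At each time step, each arm $i\in D_\ell$ independently draws a score from $F_{\ell,S_t(i)}$. The $\alpha N$ highest scores are pulled, with ties broken uniformly at random. The policy is *deterministic* if every $F_{\ell,s}$ is a point mass.

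The partition and the tables may depend arbitrarily on the instance and on $N$. The case $k=1$ contains:

- the Whittle, Lagrangian, and LP-Priority policies, and any other fixed index, however it was computed;
- their perturbations by independent noise, including softmax sampling without replacement;
- sampling an ideal action $\widehat A$ from any single-armed policy and overriding uniformly chosen arms, which is the score $(2\widehat A-1)U$ with $U$ uniform on $[0,1]$.

The ID policy is the $N$-table policy in which arm $i$ has score $(2\widehat A-1)(N+1-i)$, with $\widehat A\sim\bar\pi^*(\cdot|s)$.

### 3.4. Additional notation

Measures are row vectors and functions are column vectors. We view $P$ as a matrix with rows indexed by $(s,a)$. The point mass at $s$ is $\mathbf 1_s$, the imaginary unit is $\mathrm i$, and $x^\pm=\max(\pm x,0)$.

## 4. Main results: lower bound and matching policy

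### 4.1. Lower bound for all index policies

**Theorem 1** (Optimality gap of index policies). *There are a finite state space, a nonempty open set $\mathcal U$ of instances $(P,r,\alpha)$ on it, and a constant $q\in(0,1)$ with the following properties.*

*(a) Every instance in $\mathcal U$ has positive transition probabilities and is indexable. Its LP has a unique optimal solution, which is non-degenerate.*

*(b) For every instance in $\mathcal U$ there is a constant $C$ such that, for all $N$, $k$, $\boldsymbol S_0$, and every $k$-table index policy $\pi$,*
$$R^*(N,\boldsymbol S_0)-R(\pi,\boldsymbol S_0)\ \ge\ q^k-\frac C{\sqrt N}.$$

The set $\mathcal U$ is chosen before $k$, $N$, and the policy. The bound holds for every initial state, including one that matches the optimal distribution.

### 4.2. Tiered index policy

Under Assumption 1, let $h$ solve the Poisson equation
$$h(s)+R^{\rm rel}=\sum_a\bar\pi^*(a|s)\big(r(s,a)+Ph(s,a)\big).\tag{1}$$
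Number the states by $\operatorname{rk}(s)\in\{1,\dots,|\mathbb S|\}$ in nondecreasing order of $h$.

Fix $\gamma\in(0,\beta)$, and set $M_0=N$ and $M_\ell=\lfloor(1-\gamma)M_{\ell-1}\rfloor$. Let $K$ be the smaller of $k$ and the first $\ell$ with $M_\ell<\sqrt N$.

> **Tiered index policy.** For $\ell<K$, class $D_\ell$ has $M_{\ell-1}-M_\ell$ arms. Class $D_K$ has the remaining $M_{K-1}$ arms. At each step, an arm of $D_\ell$ in state $s$ independently draws $\widehat A\sim\bar\pi^*(\cdot|s)$ and $U$ uniform on $[0,1)$. Its score is
> $$(2\widehat A-1)\big(|\mathbb S|(K-\ell)+\operatorname{rk}(s)+U\big).$$

**Theorem 2** (Optimality gap of tiered index policy). *Suppose Assumption 1 holds, and let $\gamma\in(0,\beta)$. There is a constant $C$, depending only on the instance and $\gamma$, such that for all $N$, $k$, and $\boldsymbol S_0$, the tiered index policy satisfies*
$$R^{\rm rel}-R(\pi,\boldsymbol S_0)\ \le\ (1-\gamma)^k\,(R^{\rm rel}-r_{\min})+\frac C{\sqrt N}.$$
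*If every deterministic single-armed policy induces an aperiodic unichain, a deterministic $(2k+1)$-table index policy satisfies the same bound.*

### 4.3. The number of tables

Taking $\gamma=\beta/2$ in Theorem 2 and comparing with Theorem 1 gives the following.

**Corollary 1.** *Under Assumption 1, any number of tables $k(N)\to\infty$ suffices for asymptotic optimality, and $\lceil\beta^{-1}\ln N\rceil$ tables suffice for an $O(1/\sqrt N)$ gap. On every instance in $\mathcal U$, asymptotic optimality requires $k(N)\to\infty$, and a gap of $O(N^{-p})$ for any $p>0$ requires $k(N)=\Omega(\log N)$.*

## 5. The hard instances

Each arm carries a phase that rotates around a circle and is occasionally reset. It requests a pull with a probability that depends on its phase, and it is rewarded when its action matches its request. Resets damp any oscillation of the total demand.

Overriding a request moves the arm slightly, in two directions. The first is the same in every state and amplifies the oscillation by more than the resets damp it. The second is perpendicular to the first, and its sign depends on the state. A policy can damp the oscillation only through this second movement.

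The construction has a small parameter $\delta>0$. **In Sections 5 and 6, $O(\cdot)$ hides only absolute constants.** We fix $\delta$ small enough to satisfy the finitely many conditions that arise from these terms. Constants written $C,C_1,C_2$ may also depend on $\delta$, but never on $N$, $k$, or the policy.

### 5.1. Construction

Let $n=2000$ and $\omega=2\pi/n$. For $j\in\mathbb Z_n$, put
$$f(\varphi)=\big(|\cos\varphi|-\tfrac43|\sin\varphi|\big)^+,\qquad d_j=2.1f(j\omega)+0.02 .$$
If $G$ is $2\pi$-periodic with Lipschitz constant $L_G$, then for every $\varphi$,
$$\Big|\sum_{t=0}^{n-1}G(\varphi+t\omega)-\frac n{2\pi}\int_0^{2\pi}G\Big|\le\frac{\pi L_G}2.\tag{2}$$
This follows by comparing each term with the average of $G$ over the arc of length $\omega$ centered at its argument.

The function $f$ has mean $2/(3\pi)$ and Lipschitz constant $5/3$. The function $|\sin\varphi\cos\varphi|$ has mean $1/\pi$ and Lipschitz constant $1$. Hence
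$$920\le\sum_jd_j\le940,\qquad \frac43\sum_{t=0}^{n-1}|\sin(\varphi+t\omega)\cos(\varphi+t\omega)|\le860 .\tag{3}$$

Let $\rho=\prod_j(1-\delta d_j)^{1/n}$. Define radii by $\kappa_0=0.48$ and $(1-\delta d_j)\kappa_{j+1}=\rho\kappa_j$. Since $d_j$ has period $n/2$, so does $\kappa_j$, and $\kappa_j=0.48+O(\delta)$. The points $z_j=\kappa_je^{\mathrm ij\omega}$ therefore sum to zero.

The states are the pairs $(j,c)$ of a *phase* $j\in\mathbb Z_n$ and a *request* $c\in\{0,1\}$, together with a neutral state $\tilde s$. Define three functions on the states:
$$z(j,c)=z_j,\qquad c(j,c)=c,\qquad b(j,c)=-\tfrac43(2c-1)\operatorname{sgn}(\sin j\omega),$$
with $z(\tilde s)=0$, $c(\tilde s)=\frac12$, and $b(\tilde s)=0$.

**Lemma 1** (Phase transitions). *There are strictly positive distributions $Q(s,a,\cdot)$ on $\mathbb Z_n$ such that:*

1. $\sum_jQ(s,a,j)z_j=\rho e^{\mathrm i\omega}\big(z(s)+\delta(c(s)-a)(1+\mathrm ib(s))\big)$;
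2. $Q((j,c),c,\cdot)=(1-\delta d_j)\mathbf 1_{j+1}+\delta d_j\,\mathrm{Unif}$;
3. *for both actions, $Q((j,c),a,\cdot)$ is within $O(\delta)$ of $\mathbf 1_{j+1}$, and $Q(\tilde s,a,\cdot)$ is within $O(\delta)$ of the uniform distribution $\mathrm{Unif}$.*

*Proof.* For $s=(j,c)$ and $a=c$, take item 2 as the definition. Item 1 is then the recursion for $\kappa_j$.

At $\tilde s$, put mass $\rho\delta/(2\kappa_1)$ on phase $1$ if $a=0$, and on phase $1+n/2$ if $a=1$. Spread the rest uniformly.

Now let $s=(j,c)$ and $a=1-c$. The required mean is $\rho e^{\mathrm i(j+1)\omega}(\kappa_j+\delta(x+\mathrm iy))$, where
$$x+\mathrm iy=(2c-1)(1+\mathrm ib(s))e^{-\mathrm ij\omega}.$$
Here $x=(2c-1)\cos j\omega-\frac43|\sin j\omega|\le f(j\omega)$ and $|y|\le\frac53$. Let $j'=j+2$ if $y\ge0$, and $j'=j$ otherwise. Give the phases $j'$ and $j+1$ the respective masses
$$\frac{\rho\delta|y|}{\kappa_{j'}\sin\omega}\qquad\text{and}\qquad 1-\delta d_j+\frac{\rho\delta(x-|y|\cot\omega)}{\kappa_{j+1}} .$$
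These produce the required mean. The remaining mass is
$$\delta\Big(d_j-\frac{x+|y|\tan(\omega/2)}{0.48}\Big)+O(\delta^2)\ \ge\ 0.01\,\delta-O(\delta^2)>0 .$$
Spreading it uniformly does not change the mean. ∎

The base kernel $P^0$ sends an arm to $\tilde s$ with probability $\delta^2$. Otherwise it draws a phase $j$ from $Q(s,a,\cdot)$, and then sets the request to $1$ with probability $\frac12+\operatorname{Re}z_j\in[0.01,0.99]$. With $\Lambda=(1-\delta^2)\rho e^{\mathrm i\omega}$, we have the exact identities
$$P^0z(s,a)=\Lambda\big(z(s)+\delta(c(s)-a)(1+\mathrm ib(s))\big),\qquad P^0c=\tfrac12+\operatorname{Re}P^0z,\qquad P^0(s,a,\tilde s)=\delta^2 .\tag{4}$$

Let $\mathcal B$ be the set of pairs $(s,a)$ with $s=\tilde s$ or $a=c(s)$. The base reward $r^0$ is $1$ on $\mathcal B$ and $0$ elsewhere.

Let $p_0>0$ be half the smallest entry of $P^0$. For a small $\eta\le\min(\delta^4,p_0)$, let $\mathcal U$ consist of the instances with
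$$\|P(s,a,\cdot)-P^0(s,a,\cdot)\|_1<\eta\quad\text{and}\quad|r(s,a)-r^0(s,a)|<\eta\quad\forall s,a,\qquad|\alpha-\tfrac12|<\eta .$$
All their transition probabilities are at least $p_0$, so they satisfy Assumption 1.

### 5.2. Single-armed properties

The next lemma proves Theorem 1(a) and supplies two facts needed later. Write $\alpha(\bar\pi)$ for the stationary probability of pulling under a single-armed policy $\bar\pi$.

**Lemma 2.** *For small enough $\eta$, every instance in $\mathcal U$ has the following properties.*

*(a) For every stationary randomized $\bar\pi$, there is a function $h_{\bar\pi}$ such that $\Gamma_{\bar\pi}(s,a)=a+Ph_{\bar\pi}(s,a)$ satisfies*
$$\sum_a\bar\pi(a|s)\Gamma_{\bar\pi}(s,a)=h_{\bar\pi}(s)+\alpha(\bar\pi),\qquad\tfrac12\le\Gamma_{\bar\pi}(s,1)-\Gamma_{\bar\pi}(s,0)\le2 .$$

*(b) The instance is indexable.*

*(c) (LP) has a unique optimal solution, whose support is $\mathcal B$. Every feasible $y$ satisfies $R^{\rm rel}-\sum_{s,a} r(s,a)y(s,a)\ge\frac12y(\mathcal B^c)$.*

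*Proof.* (a) From any state and under any policy, the arm visits $(0,0)$ within $n+1$ steps with probability at least $0.01-O(\delta)$. The hitting time of $(0,0)$ thus has mean $O(1)$. Let $h_{\bar\pi}(s)$ be the expected sum of $A_t-\alpha(\bar\pi)$ before this time. It solves the stated Poisson equation and is $O(1)$. Since $\|P(s,1,\cdot)-P(s,0,\cdot)\|_1=O(\delta)$, we get $\Gamma_{\bar\pi}(s,1)-\Gamma_{\bar\pi}(s,0)=1+O(\delta)$.

(b) Charge $\lambda$ per pull. All policies are irreducible, so the optimal bias is unique up to a constant. Each deterministic $\bar\pi$ is optimal on a closed, possibly empty, interval of prices, and these intervals cover $\mathbb R$. On such an interval, the advantage of pulling at $s$ is affine in $\lambda$ with slope $-(\Gamma_{\bar\pi}(s,1)-\Gamma_{\bar\pi}(s,0))\le-\frac12$. The advantage therefore decreases strictly from $+\infty$ to $-\infty$.

(c) Consider the square linear system in $(g,\lambda,h)$, normalized by $h(\tilde s)=0$:
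$$g+\lambda a+h(s)-Ph(s,a)=r(s,a),\qquad(s,a)\in\mathcal B.\tag{5}$$
It is nonsingular. To see this, let $\bar\pi$ follow the requests and idle at $\tilde s$. A solution with $r=0$ has $h=-\lambda h_{\bar\pi}$ up to a constant. The two equations at $\tilde s$ then give $\lambda(\Gamma_{\bar\pi}(\tilde s,1)-\Gamma_{\bar\pi}(\tilde s,0))=0$, so the solution is zero.

By transposition, exactly one vector $y^*$ supported in $\mathcal B$ has total mass one and satisfies the equations of (LP).

For the base instance $(P^0,r^0,\frac12)$, the solution of (5) is $(1,0,0)$, and off $\mathcal B$ the left side exceeds the right side by $1$. Let $\mu$ be the stationary law of the policy that pulls with probability $c(s)$. By (4), $\mu z=\Lambda\mu z$, so $\mu z=0$ and $\mu c=\frac12$. Hence $y^*$ is this policy's state-action law, which is positive on $\mathcal B$.

By continuity, for small $\eta$ the vector $y^*$ stays positive on $\mathcal B$, and the excess off $\mathcal B$ stays at least $\frac12$. Averaging against a feasible $y$ gives $g+\lambda\alpha-\sum ry\ge\frac12y(\mathcal B^c)$, and the left side vanishes at $y^*$. ∎

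## 6. Proof of Theorem 1 (Optimality gap of index policies)

Fix an instance in $\mathcal U$ and an index policy. We may assume that it has exactly $k$ nonempty classes, and we write $m_\ell=|D_\ell|/N$.

The state vector is an irreducible finite Markov chain, so the reward does not depend on $\boldsymbol S_0$. We take the process to be stationary. Let $\mathcal F_t$ contain the states and scores up to time $t$.

Let $L_t$ be the fraction of arms with $(S_t(i),A_t(i))\notin\mathcal B$, and let $L=\mathbb EL_t$. By Lemma 2(c),
$$R^{\rm rel}-R(\pi,\boldsymbol S_0)\ge L/2.\tag{6}$$

### 6.1. Ideal actions and the Lyapunov function

We may assume that each $F_{\ell,s}$ is a continuous distribution function on $[0,1]$. Indeed, let $F$ be the average of all the $F_{\ell,s}$, and replace a score $\theta$ by $F(\theta-)+U(F(\theta)-F(\theta-))$ with an independent uniform $U$. The new scores have no atoms, preserve the order almost surely, and break ties uniformly.

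Consider the single-armed policies that pull when the score exceeds a fixed $\theta$. Their pull rates vary continuously from $1$ to $0$ as $\theta$ goes from $0$ to $1$. We can therefore choose $\theta^*$ such that
$$\bar\pi_\ell(1|s)=1-F_{\ell,s}(\theta^*)\qquad\text{satisfies}\qquad\sum_\ell m_\ell\,\alpha(\bar\pi_\ell)=\alpha.\tag{7}$$
Let $y_\ell$ and $\mu_\ell$ be the stationary state-action law and state law of $\bar\pi_\ell$. The distance of these policies from following the requests is
$$w=\sum_\ell m_\ell\sum_{s\ne\tilde s}|\bar\pi_\ell(1|s)-c(s)| .$$

The *ideal action* $\widehat A_t(i)$ indicates that the score of arm $i$ exceeds $\theta^*$. The actual action indicates that it exceeds $\theta_t$, the largest score of an idle arm. Define
$$v_t(s)=\frac1N\sum_{i:\,S_t(i)=s}\big(\widehat A_t(i)-A_t(i)\big),\qquad u_t=\sum_sv_t(s),\qquad\tilde u_t=\sum_sb(s)v_t(s).$$
Thus $u_t$ is the excess of ideal pulls over the budget, divided by $N$. At a given time, all nonzero differences $\widehat A_t(i)-A_t(i)$ have the same sign. Hence exactly $N|u_t|$ arms are overridden, and $|\tilde u_t|\le\frac43|u_t|$.

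Let $Y_{\ell,t}(s,a)$ be the number of arms of $D_\ell$ with state $s$ and action $a$, divided by $N$. Define
$$e_{\ell,t}=Y_{\ell,t}-m_\ell y_\ell,\qquad\Delta_t=\sum_\ell\|e_{\ell,t}\|_1,\qquad Z_t=\sum_\ell e_{\ell,t}P^0z,\qquad V_t=|Z_t|-\delta^2\Delta_t .$$
Each $e_{\ell,t}$ has total mass zero. The complex number $Z_t$ describes the oscillation of demand, and $|Z_t|\le\Delta_t/2$. Our Lyapunov function is $V_t$.

Finally, let $G_{\ell,t}(s,\theta)$ be the number of arms of $D_\ell$ with state $s$ and score at most $\theta$, divided by $N$. Its mean given $\mathcal F_{t-1}$ is $\bar X_{\ell,t}(s)F_{\ell,s}(\theta)$, where $\bar X_{\ell,t}=Y_{\ell,t-1}P$. We measure the noise by
$$\nu_t=\sum_{\ell,s}\sup_\theta\big|G_{\ell,t}(s,\theta)-\bar X_{\ell,t}(s)F_{\ell,s}(\theta)\big|,\qquad\bar\nu=4|\mathbb S|\sqrt{k/N}.$$

### 6.2. Lemmas; proof of Theorem 1

**Lemma 3** (Noise). *We have $\mathbb E[\nu_t\mid\mathcal F_{t-1}]\le\bar\nu$, and $\mathbb P(\nu_t>\bar\nu+x\mid\mathcal F_{t-1})\le e^{-Nx^2/2}$ for $x>0$.*

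**Lemma 4** (Small loss implies small deviation). *We have $w+\mathbb E\Delta_0\le C\big(L+\sqrt{k/N}\big)^{1/2}$.*

Call a scale $x>0$ *$\varepsilon$-vacant* if the classes with $m_\ell<x/\varepsilon$ have total mass at most $\varepsilon x$.

**Lemma 5** (Growth at vacant scales). *There is a constant $\varepsilon\in(0,1)$ such that the following holds on every sample path. If $x$ is $\varepsilon$-vacant, $V_0\ge x$, and $w,\nu_1,\dots,\nu_n\le\varepsilon x$, then $V_n\ge(1+\delta)x$.*

**Lemma 6** (Leaving the equilibrium). *There is a constant $C_1\ge1$ such that, if $0<x\le1/C_1$, $w\le x$, and $\bar\nu\le x/2$, then on the event $\{\Delta_0\le x\}$,*
$$\mathbb P(x\le V_1\le C_1x\mid\mathcal F_0)\ge\tfrac14e^{-C_1Nx^2}.$$

*Proof of Theorem 1(b).* Fix an integer $T$ such that $B=(1+\delta)^T$ satisfies $B>C_1$ and $\varepsilon^2B^2/8\ge C_1+1$. Put $\vartheta=\varepsilon^2/(2B)$.

**Step 1: Finding a range of vacant scales.** Order the classes so that $m_1\ge\dots\ge m_k$, and let $\tau_\ell=\sum_{\ell'>\ell}m_{\ell'}$. Since $\tau_0=1$ and $\tau_k=0$, there is a first $\ell$ with $\tau_\ell\le\vartheta\tau_{\ell-1}$. For this $\ell$, we have $\tau_{\ell-1}\ge\vartheta^{k-1}$ and $m_\ell\ge\tau_{\ell-1}/2$. Set $x=\vartheta\tau_{\ell-1}/\varepsilon$. Then
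$$\vartheta^k\le x\le1/C_1,\qquad\tau_\ell\le\varepsilon x,\qquad m_\ell\ge Bx/\varepsilon .$$
So every scale in $[x,Bx]$ is $\varepsilon$-vacant.

**Step 2: Comparing crossings of the level $Bx$.** We claim that, for a large constant $C_2$,
$$L+\sqrt{k/N}\ \ge\ x^2/C_2 .\tag{8}$$
Suppose not. Then $Nx^2\ge C_2^2$. For large $C_2$, Lemma 4 and Markov's inequality give
$$w\le\varepsilon x,\qquad\bar\nu\le\varepsilon x/2,\qquad\mathbb P(\Delta_0\le x)\ge\tfrac12 .$$
By Lemma 3, for every $x'\ge x$,
$$\mathbb P\Big(\max_{2\le t\le nT+1}\nu_t>\varepsilon x'\ \Big|\ \mathcal F_1\Big)\le nT\,e^{-\varepsilon^2Nx'^2/8}.\tag{9}$$

For $x'=x$ and large $C_2$, this bound is at most $\frac12$. If $V_1\ge x$ and these noise terms are all at most $\varepsilon x$, then $T$ applications of Lemma 5 give $V_{nT+1}\ge Bx$. Combining this with Lemma 6 and $B>C_1$,
$$\mathbb P(V_1<Bx\le V_{nT+1})\ge\tfrac1{16}e^{-C_1Nx^2}.$$

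If instead $V_1\ge Bx$ and the noise terms are all at most $\varepsilon Bx$, then repeated use of Lemma 5 at scale $Bx$ gives $V_{nT+1}\ge Bx$. By (9) with $x'=Bx$,
$$\mathbb P(V_{nT+1}<Bx\le V_1)\le nT\,e^{-(C_1+1)Nx^2}.$$

These two probabilities are equal, because $V_1$ and $V_{nT+1}$ have the same law. Hence $e^{Nx^2}\le16nT$, which is false for large $C_2$. This proves (8).

**Step 3: Bounding the gap.** Since $L\ge L/\sqrt k$, dividing (8) by $\sqrt k$ gives
$$L\ge\frac{\vartheta^{2k}}{C_2\sqrt k}-\frac1{\sqrt N}.$$
With $q=\vartheta^2/(4C_2)$, inequality (6) yields $R^{\rm rel}-R(\pi,\boldsymbol S_0)\ge q^k-1/\sqrt N$. Finally, $R^{\rm rel}-R^*(N,\boldsymbol S_0)$ is at most a constant over $\sqrt N$, by [9] or by Theorem 2 with $k\to\infty$. ∎

**Remark 1.** Step 2 also applies with $x=\varepsilon\min_\ell m_\ell/B$. With $k$ classes of equal size, the gap is therefore $\Omega(1/k^2)$ in the limit $N\to\infty$. The exponential decay in Theorem 2 requires very unequal classes.

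### 6.3. Proof of Lemma 3

Given $\mathcal F_{t-1}$, the state-score pairs of the arms are independent. Fix $\ell$ and $s$. By symmetrization, the expected supremum in $\nu_t$ is at most $2/N$ times the expected maximal absolute partial sum of at most $|D_\ell|$ independent signs, ordered by score. Doob's $L_2$ inequality bounds the result by $4\sqrt{|D_\ell|}/N$. Since $\sum_\ell\sqrt{|D_\ell|}\le\sqrt{kN}$, the first claim follows.

Changing the pair of one arm changes $\nu_t$ by at most $2/N$. The second claim is then the bounded differences inequality [13]. ∎

### 6.4. Dynamics over one rotation

Write $Z_0=|Z_0|e^{\mathrm i\varphi}$ and $\varphi_t=\varphi+t\omega$. Set
$$\bar\rho=1-\delta\sum_jd_j,\qquad J=\sum_{t=0}^{n-1}\tilde u_{t+1}\sin\varphi_t,\qquad\xi=\delta^4\Delta_0+w+\max_{1\le t\le n}\nu_t .$$
By (3), $1-940\delta\le\bar\rho\le1-920\delta$.

**Lemma 7.** *On every sample path, for $0\le t<n$,*
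$$\Delta_{t+1}=O(\Delta_0+\xi),\qquad u_{t+1}=|Z_0|\cos\varphi_t+O(\delta|Z_0|+\xi).\tag{10}$$
*Moreover,*
$$|Z_n|\ge(\bar\rho+999\delta)|Z_0|+\delta J-O(\xi),\tag{11}$$
$$\Delta_n\le(\bar\rho+3\delta)\Delta_0+O(|Z_0|+\xi).\tag{12}$$

*Proof.* **One step.** Let $\Pi_\ell$ be the stochastic matrix that attaches to a state an action drawn from $\bar\pi_\ell$, so that $y_\ell=y_\ell P\Pi_\ell$. Let $\Pi^0_\ell$ agree with $\Pi_\ell$ at $\tilde s$ and attach the action $c(s)$ elsewhere. Put $K_\ell=P^0\Pi^0_\ell$.

The scaled counts of states and ideal actions at time $t+1$ equal $Y_{\ell,t}P\Pi_\ell$, up to a total $L_1$ error of $3\nu_{t+1}$. Also $|(e_{\ell,t}P)(s)|\le m_\ell$, so $\sum_\ell\|e_{\ell,t}P(\Pi_\ell-\Pi_\ell^0)\|_1\le2w$. Therefore
$$e_{\ell,t+1}=e_{\ell,t}K_\ell+\zeta_{\ell,t+1}+o_{\ell,t+1},\qquad\sum_\ell\|\zeta_{\ell,t+1}\|_1\le\eta\Delta_t+2w+3\nu_{t+1}.\tag{13}$$
Here $o_{\ell,t+1}$ records the overrides. Its sum over $\ell$ moves the signed mass $v_{t+1}(s)$ from $(s,1)$ to $(s,0)$, and $\sum_\ell\|o_{\ell,t+1}\|_1=2|u_{t+1}|$.

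By (7), $u_{t+1}$ is the mass that $\sum_\ell(e_{\ell,t}K_\ell+\zeta_{\ell,t+1})$ places on action $1$. Induction on (13) now gives $\Delta_t=O(\Delta_0+\xi)$ for $t\le n$. In particular, the error in (13) is $O(\xi)$.

Since $e_{\ell,t}$ has mass zero, (4) gives $(e_{\ell,t}P^0)(\tilde s)=0$ and $e_{\ell,t}P^0c=\operatorname{Re}(e_{\ell,t}P^0z)$. Using these facts, and multiplying (13) by $P^0z$, we obtain
$$u_{t+1}=\operatorname{Re}Z_t+O(\xi),\qquad Z_{t+1}=\Lambda\big(Z_t+\delta(u_{t+1}+\mathrm i\tilde u_{t+1})\big)+O(\xi).\tag{14}$$
Because $\Lambda=e^{\mathrm i\omega}+O(\delta)$ and $|\tilde u_t|\le\frac43|u_t|$, it follows that $Z_t=|Z_0|e^{\mathrm i\varphi_t}+O(\delta|Z_0|+\xi)$. This proves (10).

**The oscillation.** Iterating (14) gives
$$Z_n=\Lambda^nZ_0+\delta\sum_{t=0}^{n-1}\Lambda^{n-t}(u_{t+1}+\mathrm i\tilde u_{t+1})+O(\xi).$$
Here $\Lambda^n=\bar\rho+O(\delta^2)$ and $\Lambda^{n-t}=e^{-\mathrm it\omega}+O(\delta)$. Multiply by $e^{-\mathrm i\varphi}$ and take real parts:
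$$|Z_n|\ge\bar\rho|Z_0|+\delta\sum_{t=0}^{n-1}u_{t+1}\cos\varphi_t+\delta J-O(\delta^2|Z_0|+\xi).$$
Now (10) and $\sum_t\cos^2\varphi_t=n/2=1000$ give (11).

**The total deviation.** Run the chain $K_\ell$ from any state-action pair. With probability $1-O(\delta^2)$ it avoids $\tilde s$ at times $1,\dots,n$. In that case, by Lemma 1, each of the last $n-1$ transitions either advances the phase or resets it uniformly.

For each $j$, the probability of exactly one such reset and final phase $j$ is at least
$$\frac1n\Big(\delta\sum_{j'}d_{j'}-\delta\max_{j'}d_{j'}-O(\delta^2)\Big).$$
Since $\max_jd_j=2.12$, all rows of $K_\ell^n$ dominate a common measure of mass $1-\bar\rho-3\delta$. Hence $K_\ell^n$ contracts vectors of mass zero by the factor $\bar\rho+3\delta$ in $L_1$. Iterating (13) and using $u_t=O(|Z_0|+\xi)$ gives (12). ∎

### 6.5. Proof of Lemma 4

**Bounding $w$.** For an arm of class $\ell$, apply Lemma 2(a) to $\bar\pi_\ell$. By stationarity,
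$$\mathbb E\big[\Gamma_{\bar\pi_\ell}(S_t(i),\widehat A_t(i))-\Gamma_{\bar\pi_\ell}(S_t(i),A_t(i))\big]=\alpha(\bar\pi_\ell)-\mathbb EA_t(i).$$
By (7), the right sides sum to zero over all arms. The expression in brackets is $\widehat A_t(i)-A_t(i)$ times a number in $[\frac12,2]$. Therefore
$$\mathbb Eu_t^-\le4\,\mathbb Eu_t^+\qquad\text{and}\qquad\mathbb Eu_t^+\le4\,\mathbb Eu_t^- .\tag{15}$$

Let $w_1$ be the part of $w$ that comes from states with $c(s)=1$. Let $\widehat L_t$ be the fraction of arms with request $1$ and ideal action $0$. Given $\mathcal F_{t-1}$, it has mean at least $p_0w_1$ and variance at most $1/N$. Hence $p_0w_1\le1$, and $\chi_t=(p_0w_1-\widehat L_t)^+$ has mean at most $N^{-1/2}$.

At most $Nu_t^-$ of these arms are pulled, so $L_t\ge\widehat L_t-u_t^-$. Consequently,
$$p_0w_1\le L_t+\chi_t+u_t^-,\qquad p_0w_1u_t^+\le L_t+\chi_t .$$
The second inequality follows from the first because $u_t^+u_t^-=0$ and $u_t^+\le1$.

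Multiply the first inequality by $p_0w_1$ and take expectations. Using (15) and the second inequality, we get $(p_0w_1)^2\le5(L+N^{-1/2})$. States with $c(s)=0$ are handled symmetrically. Thus
$$w\le C(L+N^{-1/2})^{1/2}.$$

**Bounding $\mathbb E\Delta_0$.** An arm overridden outside $\tilde s$ has either its actual or its ideal action different from its request. Since $b(\tilde s)=0$, this gives $\mathbb E|\tilde u_t|\le\frac43(L+w)$, and so $\mathbb E|J|=O(L+w)$.

Taking stationary expectations in (11) and (12) yields
$$\delta\,\mathbb E|Z_0|=O(\mathbb E|J|+\mathbb E\xi),\qquad\delta\,\mathbb E\Delta_0=O(\mathbb E|Z_0|+\mathbb E\xi).$$
Hence $\delta^2\,\mathbb E\Delta_0=O(L+w+\bar\nu+\delta^4\,\mathbb E\Delta_0)$. For small $\delta$, the last term is absorbed on the left. The lemma follows because $L+\sqrt{k/N}\le2$. ∎

### 6.6. Proof of Lemma 5

In this proof the constants do not depend on $\varepsilon$. Since $V_0\ge x>0$, we have $\delta^2\Delta_0\le|Z_0|$, and hence $\xi\le\delta^2|Z_0|+2\varepsilon x$. Subtracting $\delta^2$ times (12) from (11) gives
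$$V_n\ \ge\ (\bar\rho+3\delta)V_0+\delta\big(995|Z_0|-|J|\big)-O(\varepsilon x).\tag{16}$$

**Case 1: $|Z_0|\ge x/\delta$.** By (3), (10), and $|\tilde u_t|\le\frac43|u_t|$, we have $|J|\le861|Z_0|+O(\varepsilon x)$. Then (16) gives $V_n\ge134x-O(\varepsilon x)$, which suffices for small $\varepsilon$.

**Case 2: $|Z_0|<x/\delta$.** Now $\Delta_0\le x/\delta^3$, so (10) bounds $\Delta_t$ and $|u_t|$ by $Cx$ for $1\le t\le n$. We show that, over these times, $\tilde u_t$ is nearly a function of $u_t$ alone. Define
$$\bar v(s,\theta)=\sum_\ell m_\ell\,\mu_\ell(s)\big(F_{\ell,s}(\theta)-F_{\ell,s}(\theta^*)\big).$$

Fix $t$ and write $q_{\ell,s}=F_{\ell,s}(\theta_t)-F_{\ell,s}(\theta^*)$. Since $v_t(s)=\sum_\ell(G_{\ell,t}(s,\theta_t)-G_{\ell,t}(s,\theta^*))$,
$$\sum_s\Big|v_t(s)-\sum_\ell\bar X_{\ell,t}(s)\,q_{\ell,s}\Big|\le2\nu_t .\tag{17}$$
The numbers $q_{\ell,s}$ have a common sign, and $\bar X_{\ell,t}(s)\ge p_0m_\ell$. It follows that
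$$\sum_{\ell,s}m_\ell|q_{\ell,s}|\le(|u_t|+2\nu_t)/p_0\le Cx .$$

Next we replace $\bar X_{\ell,t}$ by $m_\ell\mu_\ell$ in (17). Their difference is $e_{\ell,t-1}P$.

- Over the classes with $m_\ell\ge x/\varepsilon$, the sum of the $|q_{\ell,s}|$ is at most $C\varepsilon$. Each entry of $e_{\ell,t-1}P$ is at most $Cx$ in absolute value, so these classes contribute an error of at most $C\varepsilon x$.
- Each other class contributes at most $2m_\ell$. Because $x$ is vacant, their total contribution is at most $2\varepsilon x$.

Thus $\sum_s|v_t(s)-\bar v(s,\theta_t)|\le C\varepsilon x$.

Every $\bar v(s,\cdot)$ is nondecreasing. For two times $t,t'$, the differences $\bar v(s,\theta_t)-\bar v(s,\theta_{t'})$ therefore have a common sign. Hence
$$|\tilde u_t-\tilde u_{t'}|\le\tfrac43\sum_s|v_t(s)-v_{t'}(s)|\le\tfrac43|u_t-u_{t'}|+C\varepsilon x .$$
The function $g(u)=\min_{1\le t\le n}(\tilde u_t+\frac43|u-u_t|)$ is then $\frac43$-Lipschitz and satisfies $|g(u_t)-\tilde u_t|\le C\varepsilon x$. By (10) and $\sum_t\sin\varphi_t=0$,
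$$\Big|J-\sum_{t=0}^{n-1}G(\varphi_t)\Big|\le O(\delta|Z_0|)+C\varepsilon x,\qquad\text{where }\ G(\psi)=\big(g(|Z_0|\cos\psi)-g(0)\big)\sin\psi .$$

The function $G$ is odd, so its integral over a period is zero. This is the sense in which the tables treat rising and falling demand alike. Moreover, $G$ is $\frac43|Z_0|$-Lipschitz, so (2) gives $|J|\le3|Z_0|+C\varepsilon x$.

Substituting into (16) and using $|Z_0|\ge V_0\ge x$,
$$V_n\ge(\bar\rho+995\delta)V_0-C\varepsilon x\ge(1+55\delta)x-C\varepsilon x .$$
This is at least $(1+\delta)x$ for small $\varepsilon$. ∎

### 6.7. Proof of Lemma 6

Let $s^+=(0,1)$ and $s^-=(n/2,1)$. Let $\chi$ be a large absolute constant times $x$, and take $C_1$ large enough that $\chi\le p_0$.

Condition on $\mathcal F_0$. Let $\mathbb P'$ be the law under which each arm's transition distribution at this step is changed by adding $\chi(\mathbf 1_{s^+}-\mathbf 1_{s^-})$. Scores are drawn as before.

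The proof of Lemma 3 applies to the noise measured from its $\mathbb P'$-mean. This noise is at most $x$ with $\mathbb P'$-probability at least $\frac12$. On that event, the derivation of (13), together with $\Delta_0,w\le x$, gives
$$e_{\ell,1}=\chi m_\ell\big(\mathbf 1_{(s^+,1)}-\mathbf 1_{(s^-,1)}\big)+\zeta'_\ell+o_{\ell,1},\qquad\sum_\ell\|\zeta'_\ell\|_1=O(x).$$
The first term places total mass zero on action $1$, so $u_1=O(x)$. By (4),
$$Z_1=0.96\,\Lambda\chi+O(x),\qquad\Delta_1\le2\chi+O(x).$$
For suitable constants, this implies the event $\mathcal E=\{x\le V_1\le C_1x\}$. Thus $\mathbb P'(\mathcal E)\ge\frac12$.

The likelihood ratio of $\mathbb P'$ has conditional second moment at most $(1+2\chi^2/p_0)^N$. By the Cauchy–Schwarz inequality,
$$\tfrac14\le\mathbb P'(\mathcal E)^2\le\mathbb P(\mathcal E\mid\mathcal F_0)\,e^{2N\chi^2/p_0}.$$
Enlarging $C_1$ completes the proof. ∎

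## 7. Proof of Theorem 2 (Optimality gap of tiered index policy)

In this section, constants depend on the instance and $\gamma$. Let $\sigma=(\beta-\gamma)/3$. We may assume $\sigma\sqrt N\ge2$, since smaller $N$ are covered by enlarging $C$.

### 7.1. Focus set

For $\ell<K$, let $D'_{\ell,t}=D_\ell$. Let $D'_{K,t}$ consist of the $M_{K-1}-M_K$ arms of $D_K$ whose scores have the largest absolute values. The union $D'_t$ of these sets plays the role of the focus set in [9]. Since $M_{K-1}\ge\sqrt N$,
$$|D'_{\ell,t}|\le\gamma M_{\ell-1}+1\le(\beta-2\sigma)M_{\ell-1},\qquad N-|D'_t|=M_K\le(1-\gamma)^kN+\sqrt N .\tag{18}$$

Let $W_\ell$ be the long-run average expected number of arms in $D'_{1,t}\cup\dots\cup D'_{\ell,t}$ with $A_t(i)\ne\widehat A_t(i)$, and put $W_0=0$. All long-run averages below exist because the underlying Markov chains are finite.

**Lemma 8** (Few overrides). *We have $W_K\le C\sqrt N$.*

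### 7.2. Proof of Theorem 2 for the tiered policy

Let $H_t=\sum_{i\in D'_t}h(S_t(i))$. The set $D'_{K,t+1}$ maximizes the sum of $h(S_{t+1}(i))$ among the subsets of $D_K$ of its size. Hence $H_{t+1}\ge\sum_{i\in D'_t}h(S_{t+1}(i))$.

Given the states, $D'_t$ is independent of the ideal actions. By (1),
$$\mathbb E\Big[\sum_{i\in D'_t}r(S_t(i),A_t(i))+H_{t+1}-H_t\Big]\ge(N-M_K)R^{\rm rel}-C\,\mathbb E\,\big|\{i\in D'_t:A_t(i)\ne\widehat A_t(i)\}\big| .$$
Every other arm earns at least $r_{\min}$. Averaging over time gives
$$N\,R(\pi,\boldsymbol S_0)\ge(N-M_K)R^{\rm rel}+M_Kr_{\min}-CW_K .$$
The bound follows from (18) and Lemma 8. ∎

### 7.3. Proof of Lemma 8

Let $D_{<\ell}=D_1\cup\dots\cup D_{\ell-1}$, which has $N-M_{\ell-1}$ arms. Suppose that
$$\Big|\sum_{i\in D_{<\ell}}\big(\widehat A_t(i)-\alpha\big)\Big|\le2\sigma M_{\ell-1}.\tag{19}$$
By (18), the set $D_{<\ell}\cup D'_{\ell,t}$ then has at most $\alpha N$ arms with ideal action $1$, and at most $(1-\alpha)N$ with ideal action $0$. The former hold the highest scores in the system and the latter hold the lowest. So none of them is overridden.

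To control (19), give each arm a virtual copy $(S^\circ_t,A^\circ_t)$ that always follows $\bar\pi^*$. The copies start independently from the stationary law. Couple each arm with its copy as follows:

- If $S^\circ_t=S_t$, set $A^\circ_t=\widehat A_t$. Otherwise sample $A^\circ_t$ independently.
- If $(S^\circ_t,A^\circ_t)=(S_t,A_t)$, use the same next state. Otherwise move independently.

The virtual arms are independent and stationary. At each time, their actions are therefore independent Bernoulli($\alpha$) variables.

Let $\tau(s,s')$ be the expected meeting time of two independent chains following $\bar\pi^*$. By Assumption 1, its maximum $\tau_{\max}$ is finite. If the ideal action were applied, $\tau(S_t,S^\circ_t)$ would have drift $-\mathbf 1\{S_t\ne S^\circ_t\}$. An override adds at most $\tau_{\max}$. Thus, for each arm,
$$\mathbb E\,\tau(S_{t+1},S^\circ_{t+1})\le\mathbb E\,\tau(S_t,S^\circ_t)-\mathbb P(S_t\ne S^\circ_t)+\tau_{\max}\,\mathbb P(A_t\ne\widehat A_t).$$
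On long-run average, at most $\tau_{\max}W_{\ell-1}$ arms of $D_{<\ell}$ are therefore in a different state from their copies.

If (19) fails, then either more than $\sigma M_{\ell-1}$ arms of $D_{<\ell}$ differ from their copies, or the corresponding virtual sum exceeds $\sigma M_{\ell-1}$ in absolute value. By the Markov and Hoeffding inequalities,
$$W_\ell\le W_{\ell-1}+M_{\ell-1}\Big(\frac{\tau_{\max}W_{\ell-1}}{\sigma M_{\ell-1}}+2e^{-\sigma^2M_{\ell-1}^2/(2N)}\Big).\tag{20}$$
We have $M_{\ell-1}/\sqrt N\ge(1-\gamma)^{-(K-\ell)}$, and $xe^{-\sigma^2x^2/2}\le Ce^{-\sigma^2x^2/4}$ for $x\ge0$. Iterating (20) gives
$$W_K\le C\sqrt N\sum_{j\ge0}\Big(1+\frac{\tau_{\max}}\sigma\Big)^j\exp\Big(-\frac{\sigma^2}4(1-\gamma)^{-2j}\Big).$$
The series converges. ∎

### 7.4. Proof of Theorem 2 for deterministic tables

When all deterministic policies are unichain, $y^*$ is a convex combination of their stationary state-action laws [17, Section 8.8]. The point $(\alpha,R^{\rm rel})$ thus lies on the upper boundary of the planar convex hull of their pairs (pull rate, reward). It is therefore a mixture, with weights $p$ and $1-p$, of the pairs of two deterministic policies.

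Assign arm $i$ the first policy if $\lfloor pi\rfloor>\lfloor p(i-1)\rfloor$, and the second otherwise. Let $\widehat A_t(i)$ be the action of the assigned policy. For $\ell\le K$, let $D'_\ell$ be the next block of $M_{\ell-1}-M_\ell$ consecutive arms, and give them the scores $(2\widehat A_t(i)-1)(K+1-\ell)$. Give the last $M_K$ arms the score $0$. This uses at most $2K+1$ deterministic tables.

In every initial segment of arms, the number assigned to the first policy is within $1$ of its proportional share. The virtual sums in Section 7.3 therefore have mean at most $1\le\sigma M_{\ell-1}/2$ in absolute value. Hoeffding's inequality still gives (20), with $\tau_{\max}$ the larger of the two policies' constants.

Finally, repeat Section 7.2 with each arm's own Poisson equation. The focus set is now fixed, and rounding changes its total stationary reward by at most a constant. ∎

## 8. Conclusion and discussions

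Unichain and aperiodicity guarantee asymptotic optimality [9], but not within index policies that use a bounded number of tables. This remains so for indexable, non-degenerate instances with positive transitions, and for arbitrary randomized scores. For policies that rank arms by fixed local rules, the symmetry breaking in the ID policy is therefore necessary. Its $N$ identities can be reduced to $O(\log N)$ without losing the $O(1/\sqrt N)$ guarantee, and in general no further.

We have not optimized the construction. It has $4001$ states and a very small $q$. The smallest hard state space and the exact base of the exponential in $k$ remain open.

The lower bound concerns an equality budget and tables that are fixed in time and use private randomness. It does not cover policies that consult the empirical distribution, remember past actions, or share a clock. It would be interesting to know whether a single table that follows a predetermined schedule can always be asymptotically optimal.
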